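\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Minimax Regret for Reinforcement Learning\\ by Squaring the Bias Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{zj} that the optimistic algorithm EBF has regret $\tilde O(\sqrt{SAHT})$ in every weakly communicating Markov decision process (MDP) with $S$ states, $A$ actions and optimal bias span at most $H$. The proof applies one elementary drift inequality to three potential functions. The main potential is the square of the shifted difference between the optimistic and the optimal bias. Its drift contains a variance which cancels the part of the estimation error responsible for the usual extra factor $\sqrt S$. We recover the theorem with the same logarithm, a smaller constant and a wider range of $T$. The proof also shows that the bound survives when the bias confidence set is deleted from EBF.
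\end{abstract}

\section{Introduction}
We consider an agent that acts for $T$ steps in an unknown finite MDP \citep{puterman}, without resets. Its regret is the amount by which its reward falls short of $T$ times the optimal average reward. An optimistic agent keeps a set of models consistent with its data and follows the best policy of the most favorable one.

The difficulty in analyzing such an agent is that the bias function $h$ of the chosen model depends on the data. The error $(\hat P-P)h$ of the empirical transitions therefore has to be bounded in all directions at once, which costs a factor $\sqrt S$. \citet{zj} were the first to remove this factor. This paper gives a simpler proof of their theorem.

\subsection{Related Work}
For MDPs of diameter $D$, \citet{jaksch} proved an upper bound $\tilde O(DS\sqrt{AT})$ and a lower bound $\Omega(\sqrt{SADT})$. \citet{regal} replaced $D$ in the upper bound by a known bound $H$ on the span of the optimal bias $h^*$, and \citet{scal} did so with an efficient algorithm.

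We know of three earlier proofs of the rate $\tilde O(\sqrt{SAHT})$. \citet{zj} first import the cruder bound $\tilde O(HS\sqrt{AT})$. They use it to estimate the differences $h^*(s)-h^*(s')$ from the trajectory, and then analyze the regret a second time with these estimates and Freedman's inequality. \citet{bz} keep the bias estimates and build a tractable projected value iteration around them. The closest work is that of \citet{focus}, whose algorithm FOCUS already attains the rate without a bias confidence set. They pass to a discounted problem, approximately solve a clipped optimistic Bellman equation, and prove a variance-dependent bound up to polylogarithmic factors. FOCUS is tractable and is near optimal from a smaller $T$ than we require.

Several of our ingredients come from episodic and shortest path problems. Total variance arguments for regret appear in \citet{azar}. Telescoping squares to bound the total variance of a value function, or of its error, is used by \citet{mvp} and \citet{chen}. \citet{dann} bound the sum of the gaps by the total variance of the optimal value, as we do in \eqref{eq:gaps}. The product martingale behind our Lemma~\ref{lem:main} is the classical one of \citet{dv}, and the lemma is a relative of the multiplicative Azuma inequality \citep{kq}. From \citet{zj} we keep the three-term split \eqref{eq:split} and the martingale in Lemma~\ref{lem:bias}. No regret bound or lemma from these papers is assumed.

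\subsection{Main Contribution}
We prove the theorem of Zhang and Ji for EBF itself. The proof has no preliminary regret bound and never shows that $h^*$ is estimated accurately. It needs no discounting and no analysis of an optimistic Bellman operator. It does not use Freedman's inequality, and it leaves no recursive inequality to be solved. Its only probabilistic inputs are the three standard inequalities in Appendix~\ref{app:basic}.

\textbf{Our Approach:} Let $u=2H+h-h^*$. By optimism, the expected increase of $u$ in one step is at least the gap of the action played, minus the estimation error. The expected increase of $u^2$ contains in addition the variance of $u$. The troublesome part of the estimation error is a small multiple of this same variance, so the two cancel. Since $u^2$ is bounded, the sum of the gaps is controlled by what remains, and this is essentially the error in the single fixed direction $h^*$.

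\section{Preliminaries}
An MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, and unknown transition vectors $P_{s,a}$. Rewards lie in $[0,1]$. As in \citet{zj}, their means $r_{s,a}$ are known. For $p,f\in\mathbb R^{\mathcal S}$ we write
\[
pf=\sum_s p(s)f(s),\qquad V(p,f)=pf^2-(pf)^2,\qquad sp(f)=\max f-\min f,
\]
where $f^2$ is the entrywise square.

\begin{assumption}
The MDP is weakly communicating.
\end{assumption}

The optimal average reward $\rho^*\in[0,1]$ is then the same from every state. The optimal bias $h^*$ satisfies the optimality equation \citep{puterman}, which says that the \emph{gaps}
\[
\Delta_{s,a}=\rho^*+h^*(s)-r_{s,a}-P_{s,a}h^*
\]
obey $\min_a\Delta_{s,a}=0$ for all $s$. We normalize $\min h^*=0$. The \emph{diameter} $D$ is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$.

\textbf{The learning problem.} At step $t$ the agent is in state $s_t$, plays $a_t$, and observes a reward $\tilde r_t$ and the next state. Let $\mathcal F_t$ be the history up to and including $a_t$. We write $P_t,r_t,\Delta_t$ for the quantities attached to $(s_t,a_t)$, and $V_t(f)=V(P_t,f)$. The regret and the cumulative gap are
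\[
\mathcal R(T)=\sum_{t\le T}(\rho^*-r_t),\qquad G_n=\sum_{t\le n}\Delta_t .
\]

\begin{definition}[Drift]
The drift of $f\in\mathbb R^{\mathcal S}$ at step $t$ is $d_t(f)=P_tf-f(s_t)$.
\end{definition}

Directly from the definitions,
\begin{align}
d_t(h^*)&=\rho^*-r_t-\Delta_t,\label{eq:hstar}\\
d_t(f^2)&=V_t(f)+2f(s_t)d_t(f)+d_t(f)^2\ \ge\ V_t(f)+2f(s_t)d_t(f).\label{eq:square}
\end{align}

\section{Algorithm Description}
\subsection{Framework of EBF}\label{sec:ebf}
EBF has parameters $H$, $T$ and $\gamma$, and runs in episodes $k=1,\dots,K$. Episode $k$ starts at time $t_k$.

\textbf{The confidence set of models.} Let $N_{s,a}$ be the number of visits to $(s,a)$ before $t_k$, or $1$ if there were none. Let $\hat P_{s,a}(s')$ be the number of observed transitions from $(s,a)$ to $s'$ divided by $N_{s,a}$, and put $\eps_{s,a}=\gamma/N_{s,a}$. The set $\mathcal M_k$ consists of the tuples $(\pi,P',h,\rho)$, with $\pi$ a deterministic policy and $h\in\mathcal H_k$, such that for all $s,a,s'$
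\begin{align}
|P'_{s,a}(s')-\hat P_{s,a}(s')|&\le 2\sqrt{\eps_{s,a}\hat P_{s,a}(s')}+3\eps_{s,a}+4\eps_{s,a}^{3/4},\label{eq:c1}\\
\|P'_{s,a}-\hat P_{s,a}\|_1&\le\sqrt{14S\eps_{s,a}},\label{eq:c2}\\
|(P'_{s,a}-\hat P_{s,a})h|&\le 2\sqrt{\eps_{s,a}V(\hat P_{s,a},h)}+12H\eps_{s,a}+10H\eps_{s,a}^{3/4},\label{eq:c3}\\
\rho+h(s)&=r_{s,\pi(s)}+P'_{s,\pi(s)}h=\max_{a'}\,(r_{s,a'}+P'_{s,a'}h).\label{eq:c4}
\end{align}

\textbf{The confidence set of bias functions.} Fix $s\neq s'$. A \emph{passage} $[i,j)$ starts at a time $i$ when the agent is at $s$ and no passage is under way. It ends at the next time $j$ when the agent is at $s'$. With $\hat\rho$ the average reward observed before $t_k$, define
\begin{gather}
L_k(h,s,s')=\sum_{\text{passages }[i,j),\ j\le t_k}\Big(h(s')-h(s)+\sum_{i\le t<j}(\tilde r_t-\hat\rho)\Big),\notag\\
\mathcal H_k=\Big\{h\in[0,H]^{\mathcal S}:\ |L_k(h,s,s')|\le 48HS\sqrt{AT\gamma}+(\sqrt{2T\gamma}+1)H\ \text{ for all }s\ne s'\Big\}.\label{eq:H}
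\end{gather}

\textbf{Playing an episode.} The agent picks a tuple with the largest $\rho$ in the compact set $\mathcal M_k$. It follows $\pi$ until some pair $(s,a)$ has been played $N_{s,a}$ times within the episode. If $\mathcal M_k$ is empty, it uses any policy and we set $h=0$. We write $h_t$, $\rho_t$, $P'_t$ and $\eps_t$ for the values of $h$, $\rho$, $P'_{s_t,a_t}$ and $\eps_{s_t,a_t}$ in force at step $t$.

The pseudocode of \citet{zj} differs from their proof in two places, and in both we follow the proof. First, the radius in \eqref{eq:H} is the one used in their Appendices C.2 and C.5. The pseudocode prints $sp(h)$ for $H$ and omits the first $\sqrt\gamma$, a version which neither their proof nor ours treats. Second, their Appendix C.6 rescales the confidence level, so that failure probability $\delta$ corresponds to
\begin{equation}\label{eq:gamma}
\gamma=\log\big(40S^3A^2T\log(T)/\delta\big).
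\end{equation}

\subsection{The Drift of the Bias Error}
Suppose $sp(h^*)\le H$, and put
\[
u_t=2H+h_t-h^*\in[H,3H]^{\mathcal S}.
\]
Whenever $\mathcal M_k$ is nonempty, \eqref{eq:hstar} and \eqref{eq:c4} give
\begin{equation}\label{eq:u}
d_t(u_t)=\Delta_t+(\rho_t-\rho^*)-(P'_t-P_t)h_t .
\end{equation}
Under optimism the first two terms are both nonnegative. Only the estimation error can push $u_t$ down.

A bounded function cannot drift upward for long unless it also drifts downward. In expectation this is a telescoping sum. The next lemma gives the same conclusion with high probability, and it has neither a $\sqrt T$ term nor a variance term.

\begin{lemma}[Main Lemma]\label{lem:main}
Fix $c,\eta,\gamma>0$. For $t\le T$ let $\phi_t\in\mathbb R^{\mathcal S}$ be $\mathcal F_t$-measurable with $sp(\phi_t)\le c$, and let $m=1+|\{t<T:\phi_{t+1}\ne\phi_t\}|$. With probability at least $1-e^{-\gamma}$ the following holds. For every $n\le T$ and all numbers $x_t,y_t\ge0$ such that $d_t(\phi_t)\ge x_t-y_t$ for $t\le n$,
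\[
\frac1{1+\eta}\sum_{t\le n}x_t\ \le\ \sum_{t\le n}y_t+c\Big(m+\frac\gamma\eta\Big).
\]
\end{lemma}

\section{Main Results}
\begin{thm}[\citealp{zj}, Theorem 1]\label{thm:zj}
There is a polynomial $p_1$ with the following property. Let $S,A,H\ge20$, $\delta\in(0,1)$ and $T\ge p_1(S,A,H,\log\frac1\delta)$. In any weakly communicating MDP with $sp(h^*)\le H$, from any initial state, EBF with $\gamma$ as in \eqref{eq:gamma} satisfies, with probability at least $1-\delta$,
\[
\mathcal R(T)\le490\sqrt{SAHT\log\big(40S^2A^2T\log(T)/\delta\big)}.
\]
In particular, $\delta=1/T$ gives $\mathbb E[\mathcal R(T)]=\tilde O(\sqrt{SAHT})$.
\end{thm}

We prove the following sharper form. Theorem~\ref{thm:zj}, with the polynomial chosen by Zhang and Ji, follows from the case $H_*=H$ by the arithmetic in Appendix~\ref{app:arith}.

\begin{thm}\label{thm:main}
Let $S,H\ge20$, $\delta\in(0,1)$ and $\max\{1,sp(h^*)\}\le H_*\le H$. Suppose that
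\begin{equation}\label{eq:cond}
\gamma\ge\log(11S^2AT/\delta)\qquad\text{and}\qquad T\ge10^8S^4A\gamma H^4/H_*^2 .
\end{equation}
Then from any initial state, with probability at least $1-\delta$, EBF satisfies
\[
\mathcal R(T)\le253\sqrt{SAH_*T\gamma}.
\]
The same holds if $\mathcal H_k$ is replaced by $[0,H]^{\mathcal S}$.
\end{thm}

The algorithm does not need to know $H_*$. Following \citet{bz}, we may therefore take $H$ to be a small power of $T$. This recovers the diameter bound of Zhang and Ji without their procedure for learning $D$.

\begin{corollary}\label{cor}
Suppose the diameter $D$ is finite but unknown, and $S,A,D\ge20$. Run EBF with $H=T^{1/8}$ and $\gamma=\log(S^3A^2T\log(T)/\delta)$. There is a polynomial $p_2$ such that for $T\ge p_2(S,A,D,\log\frac1\delta)$ we have $\mathcal R(T)\le253\sqrt{SADT\gamma}$ with probability at least $1-\delta$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}.

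\section{Analysis of EBF (Proof of Theorem~\ref{thm:main})}
We first exclude three bad events. The rest of the argument is deterministic. All lemmas used in this section are proved in Appendix~\ref{app:proofs}. Put
\[
Q=\sqrt{SAH_*T\gamma},\qquad W=(S^2A\gamma)^{3/4}T^{1/4}.
\]
The second condition in \eqref{eq:cond} says exactly that $HW\le Q/100$. We also have $\gamma\ge1$ and $T\ge4H_*\gamma$.

\subsection{Probability of Bad Events}
\begin{definition}[Bad events]
The event $B_1$ is that
\begin{equation}\label{eq:eb}
|(\hat P_{s,a}-P_{s,a})f|\le\sqrt{2\eps_{s,a}V(\hat P_{s,a},f)}+3\eps_{s,a}\,sp(f)
\end{equation}
fails in some episode for some $(s,a)$, where $f$ is $h^*$ or the indicator of a state.

The event $B_2$ is that the conclusion of Lemma~\ref{lem:main} fails for one of these three potentials:
\[
\begin{array}{ccccc}
\toprule
&\phi_t&c&\eta&m\\
\midrule
1&h^*&H_*&\sqrt{H_*\gamma/T}&1\\
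2&(H_*-h^*)^2&H_*^2&1&1\\
3&u_t^2&8H^2&1&\le K\\
\bottomrule
\end{array}
\]

The event $B_3$ is that $|\sum_{t\le n}I_t\xi_t|>3H\sqrt{T\gamma}$ for some $n\le T$. Here $\xi_t=h^*(s_{t+1})-P_th^*+\tilde r_t-r_t$. The weight $I_t$ is either identically $1$ or, for some $s\ne s'$, the indicator that $t$ lies in a passage from $s$ to $s'$, finished or not.

The good event is the complement of $B_1\cup B_2\cup B_3$.
\end{definition}

\begin{lemma}\label{lem:bad}
$\mathbb P(B_1\cup B_2\cup B_3)\le11S^2ATe^{-\gamma}\le\delta$.
\end{lemma}

\subsection{Regret on the Good Event}
Assume the good event. We need a bound on the error term in \eqref{eq:u}, and the usual sums over visit counts.

\begin{lemma}\label{lem:step}
If $h^*\in\mathcal H_k$, then $d_t(u_t)\ge\Delta_t-b_t$ at every step $t$ of episode $k$, where
\[
b_t=5\sqrt{\eps_tV_t(h^*)}+\frac{V_t(u_t)}{12H}+136H(S\eps_t)^{3/4}.
\]
\end{lemma}

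\begin{lemma}\label{lem:count}
We have $\sum_{t\le T}(S\eps_t)^{3/4}\le7W$, $\ K+\gamma\le9W$, and
\[
\sum_{t\le T}\sqrt{\eps_tV_t(h^*)}\le\Big(8SA\gamma\sum_{t\le T}V_t(h^*)\Big)^{1/2}.
\]
\end{lemma}

\textbf{Potential 1: from regret to gaps.} By \eqref{eq:hstar}, Lemma~\ref{lem:main} applies with $x_t=\rho^*$ and $y_t=r_t+\Delta_t$. Since $\rho^*/(1+\eta)\ge\rho^*-\eta$,
\begin{equation}\label{eq:reg}
\mathcal R(T)\le G_T+\eta T+H_*+H_*\gamma/\eta\le G_T+3Q .
\end{equation}

\textbf{Potential 2: the variance of $h^*$.} The function $H_*-h^*$ takes values in $[0,H_*]$, and by \eqref{eq:hstar} its drift is at least $-1$. By \eqref{eq:square}, its square has drift at least $V_t(h^*)-2H_*$. Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:var}
\sum_{t\le T}V_t(h^*)\le4H_*T+2H_*^2(1+\gamma)\le5H_*T .
\end{equation}

\textbf{Potential 3: the gaps.} Let $n\le T$, and suppose that $h^*\in\mathcal H_k$ for every episode with $t_k\le n$. Since $H\le u_t\le3H$, Lemma~\ref{lem:step} and \eqref{eq:square} give, for $t\le n$,
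\[
d_t(u_t^2)\ge\big(V_t(u_t)+2H\Delta_t\big)-6Hb_t .
\]
Hence, by Lemma~\ref{lem:main},
\[
\frac12\sum_{t\le n}V_t(u_t)+HG_n\le6H\sum_{t\le n}b_t+8H^2(K+\gamma).
\]
The middle term of $b_t$ contributes exactly $\frac12\sum_{t\le n}V_t(u_t)$ to the right side. \emph{The variance of $u_t$ cancels.} Dividing by $H$ and using Lemma~\ref{lem:count} and \eqref{eq:var}, we obtain
\begin{equation}\label{eq:gaps}
\begin{aligned}
G_n&\le30\sum_{t\le n}\sqrt{\eps_tV_t(h^*)}+816H\sum_{t\le n}(S\eps_t)^{3/4}+8H(K+\gamma)\\
&\le30\sqrt{40}\,Q+5784\,HW\ \le\ 250\,Q .
\end{aligned}
\end{equation}

If $\mathcal H_k=[0,H]^{\mathcal S}$, we may take $n=T$, and \eqref{eq:reg} finishes the proof. For the set \eqref{eq:H}, it remains to check that the additional constraint never excludes $h^*$.

\begin{lemma}\label{lem:bias}
For all $k$ and $s\ne s'$, we have $|L_k(h^*,s,s')|\le2G_{t_k-1}+6H\sqrt{T\gamma}+H$.
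\end{lemma}

Suppose $h^*\in\mathcal H_j$ for all $j<k$. Then \eqref{eq:gaps} holds with $n=t_k-1$. Since $S,H\ge20$, we have $Q\le HS\sqrt{AT\gamma}/20$. Lemma~\ref{lem:bias} now gives $|L_k(h^*,s,s')|\le31HS\sqrt{AT\gamma}+H$, so $h^*\in\mathcal H_k$. By induction this holds for every $k$. Thus \eqref{eq:gaps} holds with $n=T$, and \eqref{eq:reg} yields $\mathcal R(T)\le253Q$. \qed

\section{Conclusion}
The regret bound of EBF follows from one drift inequality applied to three potentials. The dependence of the optimistic bias on the data is paid for by the convexity of $u\mapsto u^2$, so estimating the optimal bias is not needed for the bound. Our argument concerns the analysis only. It does not address the cost of solving the optimization problem in EBF.

\appendix
\section{Some Basic Inequalities}\label{app:basic}
\textbf{Ville's inequality.} If $(Z_n)$ is a nonnegative martingale with $Z_0=1$, then $\mathbb P(\sup_nZ_n>e^\gamma)\le e^{-\gamma}$.

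\medskip\noindent
\textbf{Azuma's inequality.} If $X_1,\dots,X_n$ are martingale differences with $|X_t|\le c$, then $\mathbb P(|\sum_tX_t|>x)\le2\exp(-x^2/(2nc^2))$ for all $x>0$.

\medskip\noindent
\textbf{Empirical Bernstein inequality} \citep[Theorem 1]{ams}. Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,c]$, with sample mean $\bar X$ and $\hat V=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-\gamma}$,
\[
|\bar X-\mathbb EX_1|\le\sqrt{2\hat V\gamma/n}+3c\gamma/n .
\]

\section{Remaining Proofs for Theorems~\ref{thm:zj} and~\ref{thm:main}}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:main}}
The function $w_t=1+\eta(\max\phi_t-\phi_t)/c$ takes values in $[1,1+\eta]$, and $w_t(s_t)-P_tw_t=\eta\,d_t(\phi_t)/c$. The product $Z_n=\prod_{t\le n}w_t(s_{t+1})/P_tw_t$ is a positive martingale with $Z_0=1$. By Ville's inequality, with probability at least $1-e^{-\gamma}$ we have $\log Z_n\le\gamma$ for all $n$. On this event, using $1-v\le\log(1/v)$,
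\begin{align*}
\frac\eta c\sum_{t\le n}\Big(\frac{x_t}{1+\eta}-y_t\Big)
&\le\sum_{t\le n}\Big(1-\frac{P_tw_t}{w_t(s_t)}\Big)
\le\sum_{t\le n}\log\frac{w_t(s_t)}{P_tw_t}\\
&=\log Z_n+\sum_{t\le n}\log\frac{w_t(s_t)}{w_t(s_{t+1})}\ \le\ \gamma+m\eta .
\end{align*}
For the last step, split time into at most $m$ intervals on which $w_t$ does not change. On each of them the sum telescopes to at most $\log(1+\eta)\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}
Each $f$ in \eqref{eq:eb} takes values in $[0,sp(f)]$. For an unvisited pair, \eqref{eq:eb} holds because $\hat P_{s,a}=0$ and $\eps_{s,a}\ge1$. For the other pairs, realize the process by drawing in advance an i.i.d.\ sequence of outcomes for each pair, and revealing the $j$-th outcome at the $j$-th visit. Apply the empirical Bernstein inequality to each pair, each of the $S+1$ functions and each sample size up to $T$. This gives $\mathbb P(B_1)\le6S^2ATe^{-\gamma}$.

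Lemma~\ref{lem:main} gives $\mathbb P(B_2)\le3e^{-\gamma}$.

There are at most $S^2$ choices of $(I_t)$. In each, $I_t$ is $\mathcal F_t$-measurable, so the $I_t\xi_t$ are martingale differences bounded by $2H$. Azuma's inequality gives $\mathbb P(B_3)\le2S^2Te^{-\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
\textbf{Optimism.} Fix a pair, drop it from the notation, and put $z=S\eps$. For indicators, \eqref{eq:eb} gives
\begin{equation}\label{eq:coord}
|\hat P(s')-P(s')|\le\sqrt{2\eps\hat P(s')}+3\eps .
\end{equation}
So the true $P$ satisfies \eqref{eq:c1}. Summing over $s'$ gives $\|\hat P-P\|_1\le\min\{2,\sqrt{2z}+3z\}\le\sqrt{14z}$, where the last step is checked separately for $z\ge2/7$ and $z<2/7$. This is \eqref{eq:c2}. The case $f=h^*$ of \eqref{eq:eb} gives \eqref{eq:c3}. A policy $\pi^*$ that plays actions of zero gap satisfies \eqref{eq:c4}. Hence $(\pi^*,P,h^*,\rho^*)\in\mathcal M_k$, and $\rho_t\ge\rho^*$.

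\textbf{The estimation error.} Now take the pair $(s_t,a_t)$ and drop the index $t$. If $z\ge1$, then $\Delta-d(u)\le(H+1)+2H\le b$. So let $z<1$. Then the pair has been visited, and $\hat P$ is a probability vector. By \eqref{eq:u}, and because $\hat P-P$ vanishes on constants,
\begin{equation}\label{eq:split}
\Delta-d(u)\le(P'-P)h=(P'-\hat P)h+(\hat P-P)h^*+(\hat P-P)(u-\hat Pu).
\end{equation}
Let $\hat\sigma(f)=V(\hat P,f)^{1/2}$, so that $\hat\sigma(h)\le\hat\sigma(h^*)+\hat\sigma(u)$. We bound the first term by \eqref{eq:c3}, the second by \eqref{eq:eb}, and the third by \eqref{eq:coord} and Cauchy--Schwarz:
\begin{align*}
(P'-\hat P)h&\le2\sqrt\eps\,\big(\hat\sigma(h^*)+\hat\sigma(u)\big)+12H\eps+10H\eps^{3/4},\\
(\hat P-P)h^*&\le\sqrt{2\eps}\,\hat\sigma(h^*)+3H\eps,\\
(\hat P-P)(u-\hat Pu)&\le\sqrt{2z}\,\hat\sigma(u)+6Hz .
\end{align*}
Since $\eps\le z\le z^{3/4}$, the total is at most $3.5\sqrt\eps\,\hat\sigma(h^*)+3.5\sqrt z\,\hat\sigma(u)+31Hz^{3/4}$.

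Next we pass to true variances. As $\sqrt{2\eps\hat P(s')}\le\hat P(s')/2+\eps$, \eqref{eq:coord} implies $\hat P(s')\le2P(s')+8\eps$. Thus every $f$ satisfies
\[
\hat\sigma(f)^2\le\hat P(f-Pf)^2\le2V(P,f)+8z\,sp(f)^2,
\]
and so $3.5\,\hat\sigma(f)\le5\sqrt{V(P,f)}+10\sqrt z\,sp(f)$. With $sp(h^*)\le H$ and $sp(u)\le2H$ we get
\[
\Delta-d(u)\le5\sqrt{\eps V(P,h^*)}+5\sqrt{zV(P,u)}+61Hz^{3/4}.
\]
Finally, $5\sqrt{zV(P,u)}\le V(P,u)/(12H)+75Hz$ by the AM--GM inequality. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
By the stopping rule, the $j$-th visit to $(s,a)$ has $j\le2N_{s,a}$, and hence $\eps_t\le2\gamma/j$. Let $n_{s,a}$ be the total number of visits. Using $\sum_{j\le n}j^{-\alpha}\le n^{1-\alpha}/(1-\alpha)$ for $\alpha=\frac12,\frac34$, and then concavity,
\begin{align*}
\sum_{t\le T}\sqrt{\eps_tV_t(h^*)}&\le\sum_{s,a}\sqrt{8\gamma\,n_{s,a}V(P_{s,a},h^*)}\le\Big(8SA\gamma\sum_{t\le T}V_t(h^*)\Big)^{1/2},\\
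\sum_{t\le T}(S\eps_t)^{3/4}&\le4(2S\gamma)^{3/4}\sum_{s,a}n_{s,a}^{1/4}\le7W .
\end{align*}
Every episode but the last contains, for some $N\geq1$, at least $N$ steps with $\eps_t=\gamma/N$. It therefore contributes at least $1$ to the second sum, and $K\le1+7W$. Also $1\le\gamma\le W$, because $T\ge\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}
If no passage has been completed, then $L_k=0$. Otherwise let $n=t_k-1$. By \eqref{eq:hstar},
\[
\zeta_t:=h^*(s_{t+1})-h^*(s_t)+\tilde r_t-\rho^*=\xi_t-\Delta_t .
\]
Since $B_3$ does not occur, $|\sum_{t\le n'}I_t\zeta_t|\le G_n+3H\sqrt{T\gamma}$ for every $n'\le n$ and every choice of $(I_t)$. For $I_t\equiv1$ and $n'=n$ the bias terms telescope, so
\[
n|\hat\rho-\rho^*|\le G_n+3H\sqrt{T\gamma}+H .
\]
Now let $I_t$ be the passage indicator, and let $n'$ be the last step of the last completed passage. Telescoping within each passage gives $L_k(h^*,s,s')=\sum_{t\le n'}I_t(\zeta_t+\rho^*-\hat\rho)$. Adding the two bounds proves the lemma. \qed

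\subsection{Proof of Theorem~\ref{thm:zj}}\label{app:arith}
Let $\lambda=\log(1/\delta)$ and $X=S^4AH^2$. The polynomial of Zhang and Ji is
\[
p_1=64\lambda^2(S^4A^4H^6+S^4A^4H^4+S^6A^2H^6)+S^{12}A^3H^3+100 .
\]
Let $T\ge p_1$. From $T\ge S^{12}A^3H^3$ we get $T^{2/3}\ge20^5X$ and $T^{1/6}\ge20^3$. Since also $T^{1/6}\ge\frac16\log T$, multiplying the three bounds gives $T\ge6\cdot10^8X\log T$. The geometric mean of the terms $64\lambda^2S^6A^2H^6$ and $S^{12}A^3H^3$ gives $T\ge8\cdot20^9X\lambda\ge2\cdot10^8X\lambda$.

The value \eqref{eq:gamma} satisfies $\log(11S^2AT/\delta)\le\gamma\le\lambda+3\log T$. Averaging the two lower bounds on $T$ gives $T\ge10^8X\gamma$, so Theorem~\ref{thm:main} applies with $H_*=H$. It remains to note that $\gamma\le\frac32\log(40S^2A^2T\log(T)/\delta)$ and $253\sqrt{3/2}<310<490$. For $\delta=1/T$, the failure event adds at most $1$ to the expected regret, because $\mathcal R(T)\le T$. \qed

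\section{Proof of Corollary~\ref{cor}}\label{app:cor}
By \eqref{eq:hstar}, $h^*(s_t)-t$ is a supermartingale with bounded increments under every policy. Start at $s$, follow a fastest policy to $s'$, and stop on arrival. Optional stopping gives $h^*(s')-h^*(s)\le D$, which is the known bound $sp(h^*)\le D$ \citep{regal}.

With $H=T^{1/8}$ and $H_*=D$, the hypotheses of Theorem~\ref{thm:main} therefore hold as soon as $T\ge D^8$ and $\sqrt T\ge10^8S^4A\gamma$. Since $\gamma\le\log(S^3A^2/\delta)+8T^{1/4}$, both hold once $T$ exceeds a polynomial in $S$, $A$, $D$ and $\log(1/\delta)$. \qed

\end{document}
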